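# The Maximal Leakage-Distortion Tradeoff Without a Curator: An Inverse-Ackermann Hierarchy of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single record, the best mechanism under maximal leakage and Hamming distortion discloses the most likely symbols and suppresses the rest. We determine how far this mechanism can be improved when many users publish their records without a trusted curator. The records are i.i.d. with a known prior on $n$ symbols, the users exchange public messages in rounds, and we measure the leakage of the whole transcript per user as the number of users tends to infinity. First, we give a single-letter formula for the tradeoff with $r$ rounds, and evaluate it for binary records. Then, we solve the problem with unlimited interaction. Disclosing the $k$ most likely symbols, with time sharing over $k$, remains optimal, but its cost drops from $\log k$ to the entropy of the output. Lastly, we bound the largest excess leakage, over all priors and distortion levels, caused by allowing only $r$ rounds. It grows as $\log n$ for one round, $\log\log\log n$ for two, and $\log\log^* n$ for three, and it descends one level of the inverse-Ackermann hierarchy with each further round. Coming within $\varepsilon\le1$ nats per user of the limit takes $\Theta(\alpha(n)+1/\varepsilon)$ rounds in the worst case, where $\alpha$ is the inverse Ackermann function.

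## I. Introduction

How much privacy can users gain by coordinating in public? Suppose each of many users holds a sensitive record, and an approximate copy of the dataset is to be published. If a trusted curator is available, all records can be sanitized jointly. If not, each user must sanitize her own record, although she may first look at what the others have announced.

In this paper, we study this question with maximal leakage [2] as the privacy measure and expected Hamming distortion as the utility measure. Saeidian, Cervia, Oechtering and Skoglund [1] solved the problem for one record with a known prior. Their optimal mechanism is *opportunistic*: with a budget of $\log k$, it discloses the $k$ most likely symbols. For many i.i.d. records, Issa, Wagner and Kamath [2] showed that joint processing attains the rate-distortion function, and that memoryless mechanisms fall short of it already for binary records. Interactive protocols without a curator lie between these two settings.

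Interaction has been studied under other privacy measures, including local differential privacy [3] and mutual information between two agents [4]. The closest work on the protocol side is that of Prabhakaran and Prabhakaran [5]. They use the maximal leakage of a two-party transcript, under the name Rényi information cost, to bound communication complexity. To our knowledge, the many-user tradeoff and its dependence on the number of rounds have not been determined. We consider three problems:

- With $r$ rounds, what is the smallest leakage per user at a given distortion?
- With unlimited interaction, can any protocol outperform the opportunistic mechanisms?
- How many rounds are needed to approach the limit for every prior on $n$ symbols?

In all three, the records are i.i.d., the prior is known, and the number of users tends to infinity with the prior fixed.

We answer the first question with a single-letter formula. For the second, we show that the only benefit of interaction is a lower price for the opportunistic mechanisms. The resulting tradeoff equals the minimum expected pointwise maximal leakage [6], which gives that quantity an operational meaning. Our main result concerns the third question. No fixed number of rounds comes within a constant of the limit on all alphabets, even with randomized messages, but an inverse-Ackermann number of rounds does. For each fixed $r\ge3$, we determine the worst-case loss up to an additive constant.

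Several of our tools are borrowed. The reduction to one user is a direct-sum argument of the kind used in information complexity [7]. The second problem uses the slicing of likelihoods into level sets from [5] and Edmonds' greedy argument [8]. Its answer resembles the optimality of time-shared scalar quantizers in causal source coding [9], and of discarding unlikely symbols in compression with errors [10]. Our protocols describe a number through nested ranges, as in universal codes for the integers [11] and unbounded search [12], [13]. Inverse-Ackermann depth tradeoffs are known in other settings, such as superconcentrators [14].

Section II sets up the model. Sections III, IV and V treat the three problems in turn, and Section VI concludes.

## II. Preliminaries and Notation

### A. Maximal Leakage and Opportunistic Mechanisms

All alphabets are finite, logarithms are natural unless indicated, and $\eta(u)=u\log(1/u)$. For $X$ with full support, maximal leakage is
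$$\mathcal L(X\to Z)=\log\sum_z\max_xP(z\mid x).$$
It cannot increase under post-processing [2]. The pointwise maximal leakage of an outcome is $\ell(z)=\log\big(\max_xP(z\mid x)/P(z)\big)$ [6].

Let $\pi_1\ge\dots\ge\pi_n>0$ be a prior on $[n]$. The opportunistic mechanism $f_k$ maps $x$ to itself if $x\le k$, and to $1$ otherwise. Its distortion and output entropy are
$$\tau_k=\sum_{x>k}\pi_x,\qquad H_k=\eta(\pi_1+\tau_k)+\sum_{x=2}^k\eta(\pi_x).$$
By [1, Sec. III], the smallest distortion for one record at leakage $\gamma\in[\log k,\log(k+1)]$, where $k<n$, is
$$\tau_k-(e^\gamma-k)\pi_{k+1}.\tag{1}$$

### B. Protocols

There are $N$ users with i.i.d. records $X_i\sim\pi$. An *$r$-round protocol* starts with a public coin $Z_0$, independent of the records. In round $t$, each user $i$ posts a message $Z_{t,i}$. It is drawn with independent private randomness from a kernel that depends on $X_i$ and on the history $Z^{t-1}=(Z_0,\dots,Z_{t-1})$, where $Z_t=(Z_{t,1},\dots,Z_{t,N})$. The published dataset $Y^N$ is a function of $Z^r$. The *leakage per user* is $\frac1N\mathcal L(X^N\to Z^r)$, and the *distortion* is $\frac1N\sum_iP(Y_i\ne X_i)$.

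**Definition 1.** $\Gamma_r(D,\pi)$ is the infimum of all $\gamma$ for which there are $r$-round protocols, one for each $N$, whose leakage per user and distortion have limits superior at most $\gamma$ and $D$. We define $\Gamma_\infty(D,\pi)$ in the same way, allowing the number of rounds to depend on $N$.

For a value $z$ of $Z^t$, called a history of length $t$, let $v_z$ be its likelihood as a function of the records, and let $\|v_z\|$ be the maximum of $v_z$. Define
$$M_t=\frac{\|v_{Z^t}\|}{P(Z^t)},\qquad \bar M_t=\mathbb E[M_t\mid Z^{t-1}].$$
Both are at least $1$, and $\mathcal L(X^N\to Z^t)=\log\mathbb EM_t$. For a history $z$ of length $t-1$,
$$P(z)\bar M_t(z)=\sum_{z'}\|v_{z'}\|,\tag{2}$$
where $z'$ runs over the extensions of $z$ by one round.

**Definition 2.** A *scheme* is a protocol with one user. Its *cost in round $t$* is $C_t=\mathbb E\log\bar M_t$, and its *cost* is $\max_tC_t$.

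If the public coin selects among several schemes, then each $C_t$ and the distortion are averaged. We call this time sharing. In a deterministic scheme, let $d_t$ be the number of messages that can follow $Z^{t-1}$. Then (2) gives
$$C_t=H(Z^{t-1})+\mathbb E\log d_t.\tag{3}$$

### C. The Ackermann Hierarchy

Write $F^{(i)}$ for the $i$-fold iterate of $F$. On the nonnegative integers, let $A_1(i)=2^i$ and $A_{m+1}(i)=A_m^{(i)}(1)$. Then $A_m(i)>i$, and $A_m(i)$ is strictly increasing in $i$ and nondecreasing in $m$. Also,
$$A_m^{(i)}(a)\le A_{m+1}(a+i),\qquad A_{m+1}(3)=A_m(4)\ge2A_m(3).\tag{4}$$
The inverse functions are
$$\alpha_m(n)=\min\{i:A_m(i)\ge n\},\qquad \alpha(n)=\min\{m\ge1:A_m(3)\ge n\}.$$
Thus $\alpha_1(n)=\lceil\log_2n\rceil$ and $\alpha_2(n)=\log^*n$.

## III. A Fixed Number of Rounds

Maximal leakage charges for every possible transcript, however unlikely. Interaction helps because the users can stop after an atypical history. The following result shows that this is all it can do.

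**Theorem 3.** $\Gamma_r(D,\pi)$ is the infimum of the cost over all $r$-round schemes with distortion at most $D$.

*Proof.* **Lower bound:** Consider a protocol with $N$ users. The likelihood of a history factors as $P(z_0)\prod_iv_{i,z}(x_i)$, where $v_{i,z}$ is the product of the kernels used by user $i$. Hence $M_t=\prod_iM_{t,i}$, with
$$M_{t,i}=\frac{\|v_{i,Z^t}\|}{\sum_x\pi_xv_{i,Z^t}(x)}.$$
Given $Z^{t-1}$, the records are independent, and so are the next messages. Since $M_{t,i}$ depends only on $(Z^{t-1},Z_{t,i})$, we get $\bar M_t=\prod_i\bar M_{t,i}$, where $\bar M_{t,i}=\mathbb E[M_{t,i}\mid Z^{t-1}]$. Post-processing and Jensen's inequality give, for every $t$,
$$\mathcal L(X^N\to Z^r)\ge\log\mathbb E\bar M_t\ge\sum_i\mathbb E\log\bar M_{t,i}.\tag{5}$$

Now build a scheme whose public coin consists of $Z_0$, a uniform index $I\in[N]$, and simulated records and private randomness for all users other than $I$. This coin can be taken finite. The single user plays the role of user $I$. Her likelihood is proportional to $v_{I,z}$, so her cost in round $t$ is $\frac1N\sum_i\mathbb E\log\bar M_{t,i}$. By (5), the cost of this scheme is at most the protocol's leakage per user. It has the same distortion $D'$ as the protocol.

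It remains to handle $D'>D$. Appending $X$ to the last message gives distortion zero. By (2), it increases $\mathbb E\bar M_r$ by at most
$$\sum_z\sum_{x\ne Y(z)}v_z(x)\le D'/\pi_n,$$
where $z$ runs over complete histories. Since $\bar M_r\ge1$, it increases $C_r$ by at most the same amount. Using this modification with public probability $1-D/D'$ gives distortion $D$ at an extra cost of at most $(D'-D)/\pi_n$. This term vanishes as $N\to\infty$.

**Upper bound:** Fix a scheme with distortion at most $D$ and cost less than $\gamma$. All users run it independently, with independent public coins. Before round $t$ they compute $\prod_i\bar M_{t,i}$, which depends only on the public history. If it exceeds $e^{N\gamma}$, everyone stays silent from then on. By the law of large numbers, this happens with vanishing probability, so the distortion tends to that of the scheme.

The final value $M_r$ equals $M_t$ for the last round $t$ that is run, or $1$ if none is. Moreover, $\mathbb E[M_t\mathbf 1\{\text{round }t\text{ is run}\}]\le e^{N\gamma}$. Hence the leakage is at most $\log(1+re^{N\gamma})$. ∎

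For binary records, the optimization can be solved exactly.

**Proposition 4.** Let $\pi=(1-p,p)$ with $0<p\le\frac12$, let $h=\eta(p)+\eta(1-p)$, and let $\theta=1-h/\log2$. For $0\le D\le p$,
$$\Gamma_r(D,\pi)=\Big(1-\frac Dp\Big)\frac h{1-\theta^r}.$$

*Proof.* **Lower bound:** Take a scheme of cost $\gamma$. Let $a_t=\sum_z\min_xv_z(x)$, summed over histories of length $t$, so that $a_0=1$.

Fix $z$ of length $t-1$. Put $a=\min_xv_z(x)$ and $a'=\sum_{z'}\min_xv_{z'}(x)\le a$, where $z'$ runs over the extensions of $z$. Then
$$\Big(P(z),\sum_{z'}\|v_{z'}\|\Big)=a'(1,1)+(a-a')(1,2)+\sum_x(v_z(x)-a)(\pi_x,1).$$
The function $(u,w)\mapsto u\log(w/u)$ is concave and homogeneous, hence superadditive. Applying it and summing over $z$ gives
$$\gamma\ge C_t\ge(a_{t-1}-a_t)\log2+(1-a_{t-1})h.\tag{6}$$
Thus $1-a_t\le\gamma/\log2+\theta(1-a_{t-1})$, and so $1-a_r\le\gamma(1-\theta^r)/h$. The distortion is at least $\sum_z\min_x\pi_xv_z(x)\ge pa_r$, which gives the bound.

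**Upper bound:** Let $\gamma$ be the claimed value. The public coin tells the user to disclose $X$ in round $t$ with probability $\gamma\theta^{t-1}/\log2$, and never to disclose it with the remaining probability $D/p$. The distortion is $D$, and (6) holds with equality for every $t$. ∎

**Example 5.** Let $p=0.1$ and $D=0.05$. With one, two and three rounds, the leakage per user is $0.500$, $0.327$ and $0.276$ bits. The first value is that of the memoryless mechanisms considered in [2]. Every further round helps strictly, and the limit is $0.234$ bits. A curator attains the rate-distortion function, which is $0.183$ bits.

## IV. Unlimited Interaction

We now compare the two extremes for an arbitrary prior. Let $\mathcal W_D$ be the set of distributions $\mu$ on $[n]$ with $\sum_k\mu_k\tau_k\le D$.

**Theorem 6.** For every $\pi$ and $D\ge0$,
$$\Gamma_1(D,\pi)=\min_{\mu\in\mathcal W_D}\sum_k\mu_k\log k,\qquad\Gamma_\infty(D,\pi)=\min_{\mu\in\mathcal W_D}\sum_k\mu_kH_k.$$
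Moreover, $\Gamma_\infty(D,\pi)$ is the minimum of $\mathbb E\,\ell(Z)$ over single-record mechanisms $P_{Z\mid X}$ and estimates $Y(Z)$ with $P(Y\ne X)\le D$.

*Proof.* For $r=1$, the cost is the leakage given the public coin, averaged over the coin. The expression (1) is concave in $\gamma$, so it lies above the chord joining $(\log k,\tau_k)$ and $(\log(k+1),\tau_{k+1})$. Hence time sharing among the $f_k$ is optimal, and Theorem 3 gives the first formula. We turn to $\Gamma_\infty$.

**Lower bound:** We claim that every single-record mechanism satisfies
$$\mathbb E\,\ell(Z)+\lambda P(Y\ne X)\ge\min_k(H_k+\lambda\tau_k)\quad\text{for all }\lambda\ge0.\tag{7}$$

Slice each likelihood into its nonempty level sets: $v_z=\sum_Sw_{z,S}\mathbf 1_S$, with $w_{z,S}\ge0$ and $\sum_Sw_{z,S}=\|v_z\|$. By concavity of $\eta$,
$$P(z)\ell(z)=\|v_z\|\,\eta\big(P(z)/\|v_z\|\big)\ge\sum_Sw_{z,S}\,\eta(\pi(S)).$$
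Let $S^-=S\setminus\{\min S\}$. Whatever $Y(z)$ is, we have $P(Z=z,Y\ne X)\ge\sum_Sw_{z,S}\pi(S^-)$. The weights $w_S=\sum_zw_{z,S}$ satisfy $\sum_{S\ni x}w_S=1$ for all $x$.

For $T\subseteq\{2,\dots,n\}$, define
$$g(T)=\eta(\pi_1+\pi(T))-\eta(\pi_1)+\lambda\pi(T)-\sum_{x\in T}\eta(\pi_x).$$
Since $\eta$ is concave and $\pi_{\min S}\le\pi_1$,
$$\eta(\pi(S))+\lambda\pi(S^-)\ge\sum_{x\in S}\eta(\pi_x)+g(S^-).$$
So the left side of (7) is at least $H(\pi)+\sum_Sw_Sg(S^-)$.

The function $g$ is submodular, and $g(\emptyset)=0$. Let $\zeta_x=\sum_{S:\,x\in S^-}w_S\in[0,1]$. Add the elements $2,\dots,n$ one at a time in order of decreasing $\zeta_x$, and let $\beta_x$ be the increment of $g$ when $x$ is added. Submodularity gives $g(T)\ge\sum_{x\in T}\beta_x$, with equality on initial segments of this order. Therefore,
$$\sum_Sw_Sg(S^-)\ge\sum_x\zeta_x\beta_x=\int_0^1g(\{x:\zeta_x>u\})\,du\ge\min_Tg(T).$$

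Let $T^*$ minimize $g$. Replace $\eta(\pi_1+\cdot)$ by its tangent at $\pi(T^*)$. This gives an upper bound on $g$, exact at $T^*$, of the form
$$c_0+\sum_{x\in T}\pi_x(c_1+\log\pi_x).$$
It is minimized by a set $\{k+1,\dots,n\}$, which therefore also minimizes $g$. For this set, $H(\pi)+g(T)=H_k+\lambda\tau_k$. This proves (7).

The proof of Theorem 3 turns any protocol, with any number $r$ of rounds, into a scheme with the same distortion and with $\mathbb E\,\ell(Z^r)\le C_r\le\frac1N\mathcal L$. Hence (7) gives
$$\Gamma_\infty(D,\pi)\ge\sup_{\lambda\ge0}\min_k\big(H_k+\lambda(\tau_k-D)\big)=\min_{\mu\in\mathcal W_D}\sum_k\mu_kH_k,$$
where the equality is linear programming duality.

**Upper bound:** Let the public coin choose $k\sim\mu$ and a uniform round in $[r]$. The user announces $f_k(X)$ in that round and is otherwise silent. By (3), the cost is at most $\sum_k\mu_kH_k+(\log n)/r$. Apply Theorem 3 and let $r\to\infty$.

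Finally, $Z=(k,f_k(X))$ has $\mathbb E\,\ell(Z)=\sum_k\mu_kH_k$. Together with (7), this proves the last statement. ∎

**Remark 7.** The lower bound holds at every finite $N$, and the upper bound uses only one message from each user. Thus, when rounds are unlimited, neither private noise nor repeated questioning improves on the opportunistic mechanisms.

## V. Worst-case Priors

We now ask what is lost by limiting the number of rounds. For $n\ge2$, let
$$G_r(n)=\sup\big(\Gamma_r(D,\pi)-\Gamma_\infty(D,\pi)\big),$$
where the supremum is over all $D\ge0$ and all priors on at most $n$ symbols. This quantity is nonnegative and nonincreasing in $r$. Theorem 6 gives $G_1(n)=\log n$, since $\Gamma_1(0,\pi)=\log n$ for a prior on $n$ symbols, while $\Gamma_\infty(0,\pi)=H(\pi)$ can be arbitrarily small.

**Theorem 8.** As $n\to\infty$,
$$G_2(n)=(1+o(1))\log\log\log n.$$
For all $r\ge3$ and $n\ge2$,
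$$\log\alpha_{r-1}(n)-\log r-8\le G_r(n)\le\max\{3,\log\alpha_{r-1}(n)\}.$$
The lower bounds remain valid when $D$ is fixed at any value in $[0,\frac12]$.

We prove the two directions in the next two subsections.

### A. Upper Bound

By Theorem 6 and time sharing, it suffices to disclose each $f_k(X)$ exactly, at a cost that exceeds $H_k$ by at most the stated amount. So let $W=f_k(X)$ have law $q$ and entropy $H$. Put
$$U=\min\Big\{\log\frac1{q(W)},\log n\Big\},\qquad\kappa=\lfloor H\rfloor+1,\qquad V=1+\frac U\kappa.$$
Then $1\le V\le1+\log n<n$, $\mathbb EV\le2$, and $\log\kappa\le H$.

Call $[A_m(i),A_m(i+1))$ a *level-$m$ interval*. A level-$(m+1)$ interval has the form $[a,A_m(a))$ and is a union of at most $a$ level-$m$ intervals. Cut each level-$1$ interval into $\kappa$ equal *cells*.

For $r\ge3$, the user announces the intervals containing $V$ at levels $r-1,\dots,2$, one per round. She announces the cell of $V$ in round $r-1$, and $W$ in round $r$. We bound the costs using (3).

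*First round.* There are at most $\alpha_{r-1}(n)$ messages, so $C_1\le\log\alpha_{r-1}(n)$.

*Rounds $2\le t\le r-1$.* The history is a function of $\lfloor V\rfloor$. This is a positive integer with mean at most $2$, so its entropy is at most $\log4$. Since $d_t\le\kappa V$,
$$C_t\le\log4+\log\kappa+\log2\le H+3.$$

*Last round.* Let $S$ be the set of symbols in a cell, and let $u_S$ be the largest value of $U$ on $S$. By the width of the cells, $u_S\le U+V$ throughout $S$. If $u_S<\log n$, then $|S|/q(S)\le e^{u_S}$. At most one cell has $u_S=\log n$, and for it we use $|S|\le n$ and $\eta\le1/e$. Hence
$$C_r=\sum_Sq(S)\log\frac{|S|}{q(S)}\le\mathbb E[U+V]+\frac1e\le H+3.$$

This proves the upper bound for $r\ge3$. For $r=2$, the user announces the cell and then $W$. Again $C_2\le H+3$, while
$$C_1\le\log\kappa+\log\big(1+\log_2(1+\log n)\big)\le H+\log\log\log n+O(1).$$
∎

### B. Lower Bound

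We construct a prior made of blocks of rapidly increasing size. A cheap last round forces the earlier rounds to identify the block. We then show that each earlier round accounts for only one level of the Ackermann hierarchy.

Fix $D\in[0,\frac12]$ and integers $L,J\ge1$. Put
$$L'=(L+1)^2,\qquad R=18L',\qquad b_j=R^j(j!)^2,\qquad s_j=2^{Rb_{j-1}}.$$
The alphabet consists of the following blocks:

- For $j\in[J]$, block $B_j$ has $s_j^2$ equiprobable symbols and total mass $1/b_j$.
- Block $B_{J+1}$ has $s_{J+1}^2$ equiprobable symbols and total mass $D$. It is omitted if $D=0$.
- Block $B_0$ is one symbol carrying the remaining mass.

There are at most $2^{2Rb_J+1}$ symbols. Mapping $B_{J+1}$ to $B_0$ and disclosing everything else gives distortion $D$. The output entropy is at most
$$\frac1e+\sum_{j\ge1}\frac{\log b_j}{b_j}+\sum_{j\ge1}\frac{\log4}{j^2}<3,$$
where we used $b_j\ge72^j$ and $\log b_j\le\sqrt{b_j}$. For a deterministic mechanism, $\mathbb E\,\ell$ is the output entropy. So Theorem 6 gives
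$$\Gamma_\infty(D,\pi)\le3.\tag{8}$$

**Lemma 9.** Let $r\ge2$. If this prior has an $r$-round scheme with distortion at most $D$ and cost at most $L$, then it has an $r$-round scheme such that:

1. $\mathbb EM_1\le e^{L+1}$;
2. $C_t\le L'$ for all $t$;
3. some function $\hat\jmath$ of $Z^{r-1}$ satisfies $P(\hat\jmath=j\mid X\in B_j)\ge\frac34$ for all $j\in[J]$.

*Proof.* Every scheme satisfies
$$P(\bar M_r>s_j)\le\frac{C_r}{\log s_j},\qquad P(\bar M_r\le s_j,\ Y=X\mid X\in B_j)\le\frac1{s_j}.\tag{9}$$
The first bound is Markov's inequality. For the second, each complete history is decoded correctly for at most one symbol. The probability is therefore at most
$$s_j^{-2}\,\mathbb E[M_r\mathbf 1\{\bar M_r\le s_j\}]=s_j^{-2}\,\mathbb E[\bar M_r\mathbf 1\{\bar M_r\le s_j\}]\le1/s_j.$$

The given scheme has distortion at most $D=P(X\in B_{J+1})$. Together with (9), this gives
$$P(Y\ne X,\ X\notin B_{J+1})\le P(Y=X,\ X\in B_{J+1})\le\frac{L+1}{Rb_J\log2}.\tag{10}$$

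The event $\{\log\bar M_1\le L+1\}$ depends only on the public coin. By Markov's inequality, it has probability at least $1/(L+1)$. Condition the coin on this event. The prior and the values of $M_t$ and $\bar M_t$ are unchanged, and expectations of nonnegative variables grow by a factor of at most $L+1$. This gives properties 1 and 2.

Set $\hat\jmath=j$ when $s_j<\bar M_r\le s_{j+1}$, and define it arbitrarily otherwise. This is a function of $Z^{r-1}$. Given $X\in B_j$, it can be wrong only on one of the events
$$\{Y\ne X\},\qquad\{\bar M_r>s_{j+1}\},\qquad\{\bar M_r\le s_j,\ Y=X\}.$$
In the conditioned scheme, (10) and (9) bound the conditional probability of each of the first two by $L'/(R\log2)<1/12$. The third has conditional probability at most $1/s_j<1/12$. ∎

Fix a scheme as in Lemma 9. For a set $\mathcal G$ of histories of length $t$, define its *weight* as $w(\mathcal G)=\sum_{z\in\mathcal G}\|v_z\|$. For $c\in[J]$, say that $\mathcal G$ *covers $c$* if
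$$P(Z^t\in\mathcal G\mid X\in B_j)\ge1-\frac{t-1}{2r}\quad\text{for all }j\in[c].$$
The set of all histories of length $1$ covers $J$ and has weight at most $e^{L+1}$.

If $\mathcal G$ consists of histories of length $r-1$ and covers $c$, then $P(Z^{r-1}\in\mathcal G,\ \hat\jmath=j\mid X\in B_j)\ge\frac14$ for all $j\in[c]$. Summing over $j$ gives
$$c\le4w(\mathcal G).\tag{11}$$
The next lemma passes from one round to the next.

**Lemma 10.** Let $1\le t\le r-2$, and let $\mathcal G$ be a set of histories of length $t$ that covers $c$. Let $m\ge4rw(\mathcal G)$ and $1\le a_0<\dots<a_m\le c$ be integers. Then, for some $i<m$, there is a set $\mathcal G'$ of histories of length $t+1$ that covers $a_{i+1}$ and satisfies
$$w(\mathcal G')\le\exp(4rL'b_{a_i}).$$

*Proof.* Let $\phi_a(z)=\max_{j\in[a]}P(Z^t=z\mid X\in B_j)$. This is nondecreasing in $a$, and it is bounded by both $\|v_z\|$ and $b_aP(z)$. By the first bound and the pigeonhole principle, some $i<m$ satisfies
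$$\sum_{z\in\mathcal G}\big(\phi_{a_{i+1}}(z)-\phi_{a_i}(z)\big)\le\frac1{4r}.$$
Let $\mathcal E$ be the set of $z\in\mathcal G$ with $\log\bar M_{t+1}(z)>4rL'b_{a_i}$. Since $C_{t+1}\le L'$, Markov's inequality gives $P(\mathcal E)\le1/(4rb_{a_i})$. Hence
$$\sum_{z\in\mathcal E}\phi_{a_{i+1}}(z)\le b_{a_i}P(\mathcal E)+\frac1{4r}\le\frac1{2r}.$$
Let $\mathcal G'$ consist of all extensions of the histories in $\mathcal G\setminus\mathcal E$. It covers $a_{i+1}$ by the last display, and (2) bounds its weight. ∎

The new weight depends only on $a_i$, whereas the new set covers $a_{i+1}$, which may be far larger. We now iterate this step.

*Proof of the lower bounds in Theorem 8.* First let $r=2$. By (11), a scheme of cost at most $L$ and distortion at most $D$ can exist only if $J\le4e^{L+1}$. Take $J=\lfloor4e^{L+1}\rfloor+1$. Then Theorem 3 and (8) give a gap of at least $L-3$. The alphabet has at most $n_L=2^{2Rb_J+1}$ symbols, and $\log\log\log n_L=L+O(\log L)$ as $L\to\infty$. Choosing the largest $L$ with $n_L\le n$ proves the bound.

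Now let $r\ge3$. Put $m_0=\lceil4re^{L+1}\rceil$, so that $m_0\ge\max\{R,4r\}\ge72$, and let $F=A_1^{(3)}$. For $a\ge m_0$ we have $b_a\le a^{3a}$, and hence
$$\max\big\{4r\exp(4rL'b_a),\ 2^{2Rb_a+1}\big\}\le a\exp(a^{3a+2})<F(a).\tag{12}$$

Suppose a scheme as in Lemma 9 exists. We claim the following for $1\le k\le r-2$. If a set $\mathcal G$ of histories of length $r-1-k$ covers $c$, then
$$c<A_k^{(3m)}(a)\quad\text{for all integers }m\ge4rw(\mathcal G)\text{ and }a\ge m_0.\tag{13}$$

We argue by induction on $k$. If (13) fails, apply Lemma 10 with $a_i=A_k^{(3i)}(a)$. By (12), the resulting set $\mathcal G'$ covers $a_{i+1}$ and satisfies $4rw(\mathcal G')<F(a_i)$.

For $k=1$, we have $a_{i+1}=F(a_i)$, which contradicts (11). For $k\ge2$, apply the induction hypothesis to $\mathcal G'$, with $F(a_i)$ and $a_i$ in place of $m$ and $a$. Together with (4), it gives
$$a_{i+1}<A_{k-1}^{(3F(a_i))}(a_i)\le A_k(4F(a_i))\le A_k^{(3)}(a_i)=a_{i+1}.$$
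The last inequality holds because $A_k^{(2)}(a_i)\ge A_2(a_i+4)\ge2^{F(a_i)}\ge4F(a_i)$. This contradiction proves the claim.

Apply (13) to the set of all histories of length $1$, with $k=r-2$ and $m=a=m_0$. By (4), we get $J<A_{r-1}(4m_0)$.

Therefore, for $J=A_{r-1}(4m_0)$, no scheme with distortion at most $D$ has cost at most $L$. By Theorem 3 and (8), the gap is at least $L-3$. By (12), the number of symbols is at most
$$F(J)\le A_{r-2}^{(3)}(J)=A_{r-1}(4m_0+3).$$

Given $n$, take
$$L=\Big\lfloor\log\frac{\alpha_{r-1}(n)}{17r}\Big\rfloor-1.$$
If $L\ge1$, then $4m_0+3<17re^{L+1}\le\alpha_{r-1}(n)$, so the prior has fewer than $n$ symbols and $G_r(n)\ge L-3$. If $L<1$, this inequality is trivial. In both cases, $L-3\ge\log\alpha_{r-1}(n)-\log r-8$. ∎

**Remark 11.** By (8), the hard priors need at most $3$ nats per user under unlimited interaction. For each fixed $r$, the ratio $\Gamma_r/\Gamma_\infty$ is therefore unbounded as well. These priors contain very rare blocks. The argument uses the fact that $N\to\infty$ with the prior fixed, and that the distortion $D$ must be met without slack in the limit.

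### C. The Number of Rounds

**Corollary 12.** For $n\ge2$ and $0<\varepsilon\le1$, the least $r$ with $G_r(n)\le\varepsilon$ is $\Theta(\alpha(n)+1/\varepsilon)$, with absolute implied constants.

*Proof.* **Lower bound:** Taking $D=0$ and $p\to0$ in Proposition 4 gives $G_r(n)\ge(\log2)/r$.

Next, suppose that $r\ge3$ and $\alpha(n)\ge r+2$. Then $n>A_{r+1}(3)=A_{r-1}(A_r(3))$. Since $A_3(3)=2^{16}$, (4) gives $\alpha_{r-1}(n)>A_r(3)\ge2^{13}r$. By Theorem 8, $G_r(n)>13\log2-8>1$.

Thus $G_r(n)\le\varepsilon$ forces both $r\ge(\log2)/\varepsilon$ and $\max\{r,3\}\ge\alpha(n)-1$.

**Upper bound:** We use the notation of Section V-A. Let $\nu$ be the least $m$ with $V<A_m(3)$. Then $\nu\le\alpha(n)$, and $\nu\le1+\log_2V$ by (4). Consider the following scheme with $r_0=2\alpha(n)+2$ rounds, in which the user is silent during unused rounds.

- In the first $\alpha(n)$ rounds, she announces $\nu$ in unary, one bit per round.
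- In the next $\alpha(n)$ rounds, she announces the intervals containing $V$ at levels $\nu,\dots,1$.
- In the last two rounds, she announces the cell and then $W$.

As before, each of the last two rounds costs at most $H+3$. For the other rounds, (3) gives $C_t\le H+\mathbb E\log d_t$. There are at most three choices at level $\nu$, and at most $V$ at each lower level. Hence
$$\sum_t\max\{C_t-H,0\}\le6+\mathbb E\big[\nu\log2+\log3+(\nu-1)\log V\big]\le K$$
for an absolute constant $K$, because the bracket is $O(V)$ and $\mathbb EV\le2$.

For $r\ge r_0$, let the public coin delay this scheme by a uniform number of rounds in $\{0,\dots,r-r_0\}$. A round costs $0$ before the start and $H$ after the end. Every round therefore costs at most $H+K/(r-r_0+1)$. Time sharing over $k$ gives $G_r(n)\le K/(r-r_0+1)$, which completes the proof. ∎

## VI. Conclusions

We have determined how far public interaction can improve the maximal leakage-distortion tradeoff for many i.i.d. records with a known prior. The opportunistic mechanisms of [1] remain optimal under unlimited interaction, and their price falls from the logarithm of the output size to the output entropy. In the worst case, approaching that price requires a number of rounds that grows without bound, but only as the inverse Ackermann function of the alphabet size.

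Our proofs leave some questions open. For intermediate $r$, we have a closed form only for binary records, and the bounds of Theorem 8 differ by an additive $O(\log r)$ for $r\ge3$. We have also assumed that all shared randomness is public. It would be interesting to know how much of the remaining gap to a curator can be closed by randomness that the users share in secret.

## References

[1] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Optimal maximal leakage-distortion tradeoff," arXiv:2105.01033, 2021.

[2] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[3] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," arXiv:1904.03564, 2019.

[4] B. Moraffah and L. Sankar, "Privacy-guaranteed two-agent interactions using information-theoretic mechanisms," arXiv:1610.00663, 2016.

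[5] M. M. Prabhakaran and V. M. Prabhakaran, "Rényi information complexity and an information theoretic characterization of the partition bound," arXiv:1511.07949, 2015.

[6] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," arXiv:2205.04935, 2022.

[7] A. Chakrabarti, Y. Shi, A. Wirth, and A. Yao, "Informational complexity and the direct sum problem for simultaneous message complexity," in *Proc. FOCS*, 2001.

[8] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[9] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, no. 5, 1982.

[10] V. Kostina, Y. Polyanskiy, and S. Verdú, "Variable-length compression allowing errors," arXiv:1402.0608, 2014.

[11] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

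[12] J. L. Bentley and A. C.-C. Yao, "An almost optimal algorithm for unbounded searching," *Inf. Process. Lett.*, vol. 5, no. 3, 1976.

[13] E. M. Reingold and X. Shen, "More nearly optimal algorithms for unbounded searching, Part I: The finite case," *SIAM J. Comput.*, vol. 20, no. 1, 1991.

[14] D. Dolev, C. Dwork, N. Pippenger, and A. Wigderson, "Superconcentrators, generalizers and generalized connectors with limited depth," in *Proc. STOC*, 1983.
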